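# An Exactly Critical Three-Spin Coarsening of the Planar Ising Model, and a Lower Bound for Earlier Coarsenings

Claude

*Autonomous unpublished manuscript*

A stochastic coarsening replaces a Hamiltonian, in detailed balance, by a random Hamiltonian with fewer degrees of freedom. We consider critical zero-field Ising ferromagnets drawn without crossings on a torus. Any such model can be coarsened down to two bonds, by three-spin moves and exact summations, so that every Hamiltonian that can arise on any level is again such a ferromagnet, and is exactly critical when extended periodically. The moves preserve a null vector of the Kac–Ward matrix. Given that vector, a move costs O(1) arithmetic operations, except in two specified situations where a linear system is solved.

We also prove a lower bound for the coarsenings tested by Brandt, Galun, and Ron on the critical L×L lattice. Suppose that the finest level uses heat-bath sweeps, and that the first coarsening is either Swendsen–Wang termination of a fixed periodic set of bonds or their three-spin scheme with any parameter. Then m cycles in equilibrium leave a relative variance of at least c/(m + log L) in the susceptibility, however much unbiased sampling is done on the coarse levels. We do not prove an upper bound on this variance for the new scheme.

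**KEY WORDS:** Multigrid Monte Carlo; Ising model; stochastic coarsening; volume factor; domain replication; Kac–Ward matrix.

## 1. INTRODUCTION

A Monte Carlo calculation on a large lattice normally pays for the whole lattice each time it obtains one sample. Brandt, Galun, and Ron (ref. 1) showed how to remove this *volume factor* in Gaussian models. With linear interpolation, a coarse Hamiltonian has almost the same large-scale statistics as the fine one, so most of the sampling can be done on coarse levels.

The critical Ising model was harder. Let $\chi_0$ be the susceptibility, $\chi_1$ its value for the random coarse Hamiltonian, and $\sigma_1$ the standard deviation of $\chi_1$. Swendsen–Wang (SW) coarsening gave a large $\sigma_1/\chi_0$. A three-spin coarsening (3SC; refs. 1 and 2) gave a much smaller ratio, which seemed to tend to zero with the lattice size. Section 3.3 of ref. 1 asks whether Ising spins have a counterpart of linear interpolation, and leaves open what efficiency can be attained. Section 4.4 there proposes to reach large scales by alternately coarsening a Hamiltonian and replicating it periodically. At a critical point this is a severe demand, since replication magnifies any shift of the effective temperature.

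The main purpose of this article is to show that the demand can be met exactly. Section 2 constructs a coarsening, in detailed balance, in which *every outcome on every level is a planar ferromagnet with pair interactions at its exact critical point*. It applies to any doubly periodic critical planar ferromagnet in zero field. Linear interpolation reproduces the linear solutions of the Laplace equation, and in the same way the new coarsening reproduces one solution of the lattice Dirac equation. Once that solution is known the moves are local, with two exceptions listed in Section 2.4. We do not estimate how often the exceptions occur, so the total work is proved to be polynomial rather than linear.

Section 3 shows that the two schemes compared in Table II of ref. 1 retain the volume factor. For both, $\sigma_1/\chi_0\ge c(\log L)^{-1/2}$. With heat-bath sweeps on the finest level and unbiased coarse-level measurements, a small relative error $\varepsilon$ costs at least of order $L^2\varepsilon^{-2}$ operations. The reason is that the coarse Hamiltonian remembers the energy of the fine configuration.

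Several earlier constructions are related.

- The star–triangle relation gives exact deterministic reductions, which propagate across the whole lattice (refs. 3 and 4).
- Renormalization multigrid (ref. 5) uses approximate coarse Hamiltonians.
- For Laplacians, ref. 6 replaces an eliminated vertex by a few random edges with the correct mean.
- The link between criticality and Kac–Ward null vectors is known (refs. 7–9), and so is the set of three-terminal correlations used below (ref. 10). Our contribution is to use the null vector to split a Boltzmann factor into simpler ones.

The closest lower bound is that of Li and Sokal (ref. 11), on autocorrelation times of multilevel SW algorithms, and the use of the energy as a test function is theirs. Our bound applies to estimators computed on coarse levels, includes 3SC, and does not assume reversibility. The connection between local observations and the energy field also appears, in renormalization-group form, in ref. 12.

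## 2. AN EXACTLY CRITICAL COARSENING

### 2.1. Networks and Criticality

A *network* is a finite graph drawn without crossings on a flat torus, with a weight $x_e=\tanh\beta J_e\in[0,1]$ on each bond. Loops and multiple bonds are allowed. The Boltzmann weight is $\prod_{e=uv}(1+x_es_us_v)$, so a bond of weight 0 is deleted and a bond of weight 1 is frozen. The network is *proper* if all weights lie in $(0,1)$ and all faces are discs.

For $\tau\in\{0,1\}^2$, let $Z^\tau$ be the partition function with periodic ($\tau_i=0$) or antiperiodic ($\tau_i=1$) conditions in direction $i$. Put

$$\Phi=Z^{00}-Z^{01}-Z^{10}-Z^{11},\qquad D=\Phi/Z^{00}.\tag{1}$$

Let $E_h$ be the total weight of the even subgraphs with homology class $h$ modulo 2. If there are $V$ spins, the high-temperature expansion gives

$$Z^\tau=2^V\sum_h(-1)^{\tau\cdot h}E_h,\qquad \Phi=-2^{V+1}(E_{00}-E_{01}-E_{10}-E_{11}).\tag{2}$$

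We use two known facts (ref. 7, Theorem 1.1 and Proposition 2.1).

**(F1)** The periodic extension of a proper network to the plane is at its critical temperature if and only if $\Phi=0$. We then call the network *critical*.

**(F2)** Index a matrix $\Lambda$ by directed bonds. Put $\Lambda(e,f)=x_ee^{i\alpha/2}$ if $f$ continues $e$ without reversing it, and 0 otherwise. Here $\alpha$ is the rotation of the tangent from the start of $e$ to the start of $f$, the turn at the common spin being taken in $(-\pi,\pi)$. Then
$$\det(I-\Lambda)=(E_{00}-E_{01}-E_{10}-E_{11})^2.$$

In ref. 7, (F2) is stated for straight bonds and disc faces. The general case follows by subdividing with bonds of weight 1 and adding bonds of weight 0.

### 2.2. Modes

We need a local form of the equation $\Lambda F=F$, known as the propagation equation (cf. ref. 9). Draw the bonds as smooth curves that leave each spin in distinct directions. Attach to each spin $v$ a real step function $X_v(\theta)$ with $X_v(\theta+2\pi)=-X_v(\theta)$, which jumps only at the directions of the bonds leaving $v$. At such a direction put

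$$a_v(\theta)=X_v(\theta+)+X_v(\theta-),\qquad b_v(\theta)=X_v(\theta+)-X_v(\theta-).$$

We call $X$ a *mode* if

$$b_u(\theta)=x_e\,a_v(\theta+W+\pi)\tag{3}$$

for every directed bond $e$ that leaves $u$ at angle $\theta$, turns through a total angle $W$, and ends at $v$. This condition survives a deformation of the drawing if the angles are carried along continuously.

**Lemma 1.** A network has a nonzero mode if and only if $\Phi=0$.

*Proof.* By antiperiodicity, $X_v$ is determined by its jumps, and $a_v(\theta')$ is the sum of the jumps in the open interval $(\theta'-2\pi,\theta')$. The quantity $F(e)=e^{-i\theta/2}b_u(\theta)$ does not depend on the branch of $\theta$, and (3) becomes $F=\Lambda F$. Since (3) has real coefficients, it has a nonzero real solution whenever it has a nonzero complex one. Now apply (F2) and (2). ∎

A *piece* of order $k\le3$ is either a *polygon*, meaning a face bounded by $k$ distinct bonds, or a *star*, meaning a spin of degree $k$ without loops together with its bonds. The *terminals* are the corners of the polygon or the outer ends of the star. We number them $1,\dots,k$ counterclockwise. They need not be distinct spins.

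At terminal $i$ the bonds of the piece occupy an angular sector, and these sectors are disjoint. Let $a_i$ and $b_i$ be the sum and the difference of the values of $X$ just after and just before that sector. Choose the branches of the angles by following the inward direction continuously around the piece. A full circuit adds $2\pi$, so the indices extend by $a_{i+k}=-a_i$, and likewise for jumps.

**Lemma 2.** For any $a_1,\dots,a_k$, the equations (3) on the bonds of a piece have exactly one solution with these sums. It satisfies

$$b_i=\sum_{j=i+1}^{i+k-1}\langle s_is_j\rangle\,a_j,\tag{4}$$

where the correlations are those of the piece alone, with its terminals regarded as distinct.

*Proof.* Deform the piece into a round disc with the terminals on its boundary.

In a star with weights $y_i$, equation (3) says that the jump at the center across leg $i$ is $y_ia_i$. Applied in the opposite direction, it gives $b_i=y_i\sum_{j=i+1}^{i+k-1}y_ja_j$. This is (4).

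In a polygon, let $x_i$ be the weight between terminals $i$ and $i+1$, and put $P=x_1\cdots x_k$. At terminal $i$, let $p_i$ be the jump across the bond to $i+1$, which comes first, and $q_i$ the jump across the other bond. The sums across these two bonds are $a_i-q_i$ and $a_i+p_i$. Hence (3) reads

$$p_i=x_i(a_{i+1}+p_{i+1}),\qquad q_i=x_{i-1}(a_{i+k-1}-q_{i+k-1}).$$

Iterating each equation $k$ times gives its unique solution:

$$(1+P)p_i=\sum_{j=i+1}^{i+k-1}x_i\cdots x_{j-1}\,a_j-Pa_i,\qquad (1+P)q_i=\sum_{j=i+1}^{i+k-1}x_j\cdots x_{i+k-1}\,a_j+Pa_i.$$

In $b_i=p_i+q_i$ the terms in $a_i$ cancel. The coefficient of $a_j$ is the sum of the products along the two arcs, divided by $1+P$, and this equals $\langle s_is_j\rangle$. ∎

Suppose now that one piece is replaced by another for which (4) gives the same $b$ at the *current* $a$. Then the mode extends into the new piece and is unchanged outside it. It also stays nonzero. If $a\ne0$, a nonzero value beside a sector is retained. If $a=0$, the old mode vanished on the piece and so is nonzero elsewhere.

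In particular, a piece of order 1 can be removed, and a piece of order 2 can be replaced by one bond of weight $\langle s_1s_2\rangle$. These are the usual exact reductions.

### 2.3. The Three-Spin Move

Take a piece of order 3 in a proper network, and sum over the central spin if it is a star. Its Boltzmann factor is proportional to

$$B_w(s)=1+w_1s_2s_3+w_2s_1s_3+w_3s_1s_2,$$

where $w_1=\langle s_2s_3\rangle$, and so on. The point $w$ lies in the bounded open set

$$\mathcal F=\{w\in(0,1)^3:\ w_1>w_2w_3,\ \ w_2>w_1w_3,\ \ w_3>w_1w_2\}.$$

Indeed, for a star $w_1-w_2w_3=y_2y_3(1-y_1^2)$. For a triangle with weight $z_i$ opposite terminal $i$,
$$w_1-w_2w_3=\frac{z_1(1-z_2^2)(1-z_3^2)}{(1+z_1z_2z_3)^2}.$$

On $[0,1]^3$ the three strict inequalities already force $0<w_i<1$. Therefore one of them becomes an equality at each boundary point of $\mathcal F$. If, say, $w_2=w_1w_3$, then

$$B_w(s)=(1+w_3s_1s_2)(1+w_1s_2s_3).$$

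So *every boundary point is a ferromagnetic path of two bonds*. We regard it as a triangle with one weight equal to 0.

Equation (4) now reads

$$b_1=w_3a_2+w_2a_3,\qquad b_2=w_1a_3-w_3a_1,\qquad b_3=-w_2a_1-w_1a_2.$$

All three expressions are constant along the line

$$w+t\,(a_1,-a_2,a_3).\tag{5}$$

If $a=0$, we may use any line through $w$.

Let $w^+$ and $w^-$ be the first points, in the two directions, at which the line meets $\partial\mathcal F$. Write $w=\lambda w^++(1-\lambda)w^-$. Since $B_w$ is affine in $w$, the numbers

$$P_+(s)=\lambda\,\frac{B_{w^+}(s)}{B_w(s)},\qquad P_-(s)=(1-\lambda)\,\frac{B_{w^-}(s)}{B_w(s)}\tag{6}$$

are probabilities with sum 1. The *move* replaces the piece by the path $w^\pm$ with probability $P_\pm(s)$, where $s$ is the current configuration. Either outcome has one bond fewer and still carries a nonzero mode. By Lemma 1, either outcome has $\Phi=0$.

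After a move we *clean* the network. We delete bonds of weight 0, contract frozen bonds that are not loops, and delete contractible frozen loops. We also set aside any component that lies in a disc. Its spins are independent of the rest and keep their current values.

**Lemma 3.** Suppose that $\Phi=0$ and that no cycle of frozen bonds winds around the torus. Then cleaning produces a proper critical network. If there is no frozen cycle at all, a nonzero mode passes to the cleaned network without further computation.

*Proof.* The deletions and contractions multiply all four $Z^\tau$ by the same factor. Afterwards all weights lie in $(0,1)$, so each $Z^\tau$ is positive. Hence $\Phi=0$ gives $Z^\tau<Z^{00}$ for every $\tau\ne0$.

By (2), each $\tau\neq0$ is then odd on some cycle, so there are cycles in two different nonzero classes. These cycles meet, and their component has only discs as faces. Every other component lies in one of these discs and contributes equally to all four $Z^\tau$. Taken alone it has $\Phi\ne0$, so any mode vanishes on it.

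A mode has no jump across a bond of weight 0. For a bond of weight 1, put $\theta'=\theta+W+\pi$. Equation (3), used in both directions, gives

$$X_u(\theta-)=X_v((\theta'-2\pi)+),\qquad X_u(\theta+)=X_v(\theta'-).$$

Thus, when $v$ is drawn into $u$, the steps of $X_v$ on $(\theta'-2\pi,\theta')$ fit into $X_u$ at $\theta$. ∎

### 2.4. Coarsening Through All Levels

We repeat these reductions, choosing the pieces in any order that depends only on the networks obtained. Two situations are *exceptional*.

**A.** The frozen bonds of one of the paths $w^\pm$ close a cycle. This requires two terminals to be the same spin.

**B.** The entire network is a square grid, that is, every spin and every face has degree 4.

**Criticality Theorem.** Let a proper critical network have $n$ bonds, and let $K\ge2$. There is a stochastic coarsening of at most $2n$ steps with the following properties.

(a) It is in detailed balance. In particular, if the initial configuration has the Boltzmann distribution, then, given all the choices, the remaining spins have the Boltzmann distribution of the current network.

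(b) After every step, and for every outcome, the network is proper and critical.

(c) The final network has at most $K$ bonds.

(d) Given an initial nonzero mode, each nonexceptional step uses at most one random number and $O(1)$ arithmetic operations and square roots, on the data of one piece. An exceptional step uses $O(n^3)$ such operations.

*Proof.* We first show that a piece exists except in case B. Euler's formula gives

$$\sum_{\text{spins}}(4-\deg)+\sum_{\text{faces}}(4-\deg)=0,$$

so outside case B some spin or face has degree at most 3. A spin or face of degree 1 is a piece. A loop at a spin of degree at most 3 bounds a face of degree 1. A bond repeated on a face of degree at most 3 ends at a spin of degree 1. So there is a piece in every case.

By Lemmas 1–3, a nonexceptional step removes at least one bond, preserves (b), and updates the mode.

*Case A.* With the rest of the network fixed and the piece given the factor $B_w$, the function $\Phi$ is affine in $w$. Its zero set therefore contains a plane through the current point. Apply (6) on a line in this plane that avoids the three unit vectors.

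We claim that no frozen cycle winds around the torus at either endpoint. An endpoint that has a frozen bond and is not a unit vector is a path with both weights positive. It still connects the three terminals, so the network still has cycles in all homology classes. A winding frozen cycle would make two of the $Z^\tau$ vanish. By (2), the third antiperiodic one would be less than $Z^{00}$. This gives $\Phi>0$, a contradiction. So Lemma 3 applies, and a bond has been removed.

*Case B.* Take any spin $v$. Suppose first that it carries a loop. Since there are more than two bonds, the other two bonds at $v$ are not loops. Sum over $s_v$, replace these two bonds by one with the product weight, and redraw the loop through a neighbor of $v$. In each sector $\tau$ the loop is a constant factor, so all $Z^\tau$ change by the same factor. The drawing has undergone a bond contraction and is still proper. One bond has been removed.

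Otherwise, take two consecutive bonds at $v$, with weights $x$ and $y$. Regard them as the path $w=(y,xy,x)$, with $v$ as terminal 2.

Ginibre's inequality (ref. 13) states that reversing the signs of some ferromagnetic couplings cannot increase any $|\langle s_us_{u'}\rangle|$. Hence each $Z^\tau/Z^{00}$ is nonincreasing in each weight. Since $\Phi=0$, it follows that $\partial_x\Phi\ge0$ and $\partial_y\Phi\ge0$. We can therefore choose a nonzero direction

$$d=(d_1,\ xd_1+yd_3,\ d_3),\qquad d_1d_3\le0,\qquad d_1\partial_y\Phi+d_3\partial_x\Phi=0.$$

As $\Phi$ is affine, it vanishes on the whole line $w(t)=w+td$.

If $d_1d_3=0$, only one weight varies along this line. Apply (6) with the endpoints where that weight is 0 and 1. This deletes or contracts a bond that is not a loop.

If $d_1d_3<0$, then

$$w_2(t)-w_1(t)w_3(t)=-t^2d_1d_3>0\qquad(t\neq0).$$

Both half-lines therefore enter $\mathcal F$, and each leaves it at a path centered at terminal 1 or 3. Apply (6) with these endpoints. Neither is a unit vector, since $w_2>0$ and one of $w_1,w_3$ has increased. So the argument of case A applies. Either cleaning removes a bond, or the number of bonds is unchanged and $v$ now has degree 3.

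Thus at least every second step removes a bond, which proves (b) and (c). In an exceptional step, the plane $\Phi=0$ is found from a bounded number of determinants (F2), and a new mode is found by Gaussian elimination. This proves (d).

For (a), exact summations preserve the Boltzmann distribution of the remaining spins. By (6), the old weight times $P_\pm(s)$ is a constant times the new weight, so moves preserve it as well. This is an instance of the Detailed Balance Theorem of ref. 1.

To uncoarsen, we draw the summed spins in reverse order from their conditional distributions. This is the time reversal of the coarsening. Hence any coarse process in detailed balance induces one on the original network. ∎

### 2.5. The Square Lattice

The square lattice starts in case B, but no linear system is needed to leave it. At the critical weight $x=\tan(\pi/8)$, put

$$X_v(\theta)=\sin(j\pi/4)\qquad\text{for } j\pi/2<\theta<(j+1)\pi/2.$$

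At $\theta=j\pi/2$ we have $a_v=2\cos\frac\pi8\sin\frac{(2j-1)\pi}8$ and $b_v=2\sin\frac\pi8\cos\frac{(2j-1)\pi}8$, so (3) holds.

Take as terminals 1, 2, 3 the northern neighbor of a site, the site itself, and its eastern neighbor. Then $a_2=0$ and $a_1=-a_3$, so the line (5) is $(x+t,x^2,x-t)$. Its endpoints give the identity

$$(1+xs_1s_2)(1+xs_2s_3)=(1+x^2s_1s_3)\,\frac{(1+ys_1s_2)+(1+ys_2s_3)}2,\qquad y=\frac{2x}{1+x^2}.\tag{7}$$

Here $y=\tanh2\beta$. Each site thus doubles one of its north and east bonds, deletes the other, and joins the two neighbors by a bond of weight $x^2$. This is an exact, randomized form of Migdal–Kadanoff bond moving (ref. 14).

These pairs of bonds partition the lattice, and no move alters the values $a_i$ used by another. So all $L^2$ moves can be made in parallel, and *all $2^{L^2}$ resulting Hamiltonians are critical*. The theorem then continues from the mode obtained.

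## 3. THE VOLUME FACTOR IN EARLIER COARSENINGS

### 3.1. Local Rules

We now work on the $L\times L$ periodic square lattice at $\beta_c$. Put $S=\sum_xs_x$, so that $\chi_0=\langle S^2\rangle/L^2$. A *local function* is a function of the spins in a fixed box that is even under their simultaneous reversal.

A *local rule* of period $\ell$, where $\ell$ divides $L$, draws an outcome $R_z$ from a finite set at each $z\in\ell\mathbb Z^2$. The draws are independent given $s$. Their probabilities are translates of fixed local functions, which are positive when all spins are aligned. The coarse Hamiltonian is the one whose Boltzmann distribution is the law of $s$ given $R=(R_z)$. Thus $\chi_1=\langle S^2\mid R\rangle/L^2$.

Write $Z^\tau[G]$ for the partition function with $G$ inserted, and put
$$D[G]=\frac{Z^{00}[G]-\sum_{\tau\ne0}Z^\tau[G]}{Z^{00}}.$$
Let $D_1$ be the ratio (1) for the coarse Hamiltonian, formed from the four sums $Z^\tau[P(R\mid\cdot)]$. Summing over $R$ gives, for any function $U(R)$,

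$$\operatorname{Cov}(\chi_1,U)=L^{-2}\operatorname{Cov}(S^2,u),\qquad \operatorname{Cov}(D_1,U)=D[u],\qquad u=\langle U\mid s\rangle.\tag{8}$$

Here we used $\langle D_1\rangle=D[1]=0$. Below, $c$ and $C$ are positive constants independent of $L$ and of the number of cycles.

### 3.2. The Energy Content of a Local Function

We recall the free-fermion solution (ref. 15). Let $T$ be the symmetric row transfer matrix, with half of the horizontal couplings on each side, normalized to have norm 1. There are anticommuting self-adjoint operators $A_j,B_j$, with squares 1, such that the bond variable $\eta_j=s_js_{j+1}$ equals $iA_jB_j$ and the flip of spin $j$ equals $iB_{j-1}A_j$.

The matrix $T$ agrees with $T_+$ on states that are even under the global flip, and with $T_-$ on odd states. For antiperiodic rows the roles are exchanged. Here

$$T_\pm=\rho_\pm\exp\Big(-\sum_k\omega_kc_k^*c_k\Big),\qquad\cosh\omega_k=2-\cos k,$$

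with $\rho_+=1$ and $e^{-C/L}\le\rho_-\le1$. The momenta $k\in[0,2\pi)$ are half-integer multiples of $2\pi/L$ for $T_+$ and integer multiples for $T_-$. In particular $\operatorname{Tr}T_\pm^{L/4}\le C$.

Each $A_j$ or $B_j$ is a linear combination of the $c_k$ and $c_k^*$. The coefficients have modulus $L^{-1/2}$ and depend on $j$ through $e^{\pm ikj}$. In either vacuum, $\langle A_jA_l\rangle=\langle B_jB_l\rangle=\delta_{jl}$ and

$$\langle iA_jB_l\rangle=\frac1L\sum_ke^{ik(l-j)}\varphi(k),\qquad \varphi(k)=\frac{\sqrt2\sin(k/2)\pm i\cos(k/2)}{\sqrt{1+\sin^2(k/2)}}\quad(0<k<2\pi).$$

At $k=0$ the value of $\varphi$ is $1$ or $-1$. None of these signs will matter. The midpoint and trapezoidal rules give, for bounded $l-j$,

$$\langle iA_jB_l\rangle=g_{l-j}+t_L+O(L^{-2}),\qquad g_n=\frac1{2\pi}\int_0^{2\pi}e^{ikn}\varphi(k)\,dk,\tag{9}$$

where $t_L=0$ for $T_+$ and $t_L=\pm1/L$ for $T_-$.

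A local function $G$ is a polynomial in bond variables. A horizontal bond inserts $iA_jB_j$, and a vertical bond inserts an affine function of $iB_{j-1}A_j$. Conjugation by a factor of $T$ takes each $A_j$ or $B_j$ to a linear combination of nearby ones. Hence inserting $G$ amounts to inserting, at its first row, a fixed even polynomial $\widetilde G$ in finitely many $A_j,B_j$.

Let $\bar G(t)$ be the Wick expectation of $\widetilde G$ computed with $\langle iA_jB_l\rangle=g_{l-j}+t$. Define

$$\kappa(G)=\bar G'(0),\qquad G^\perp=G-\bar G(0)-\kappa(G)(\eta_0-g_0).$$

We call $\kappa(G)$ the *energy content* of $G$. That local functions behave at large distances like multiples of the energy is known (ref. 16). We need the following operator form of this fact.

**Lemma 4.** For $1\le n\le L$,

$$\|T_\pm^n(\widetilde G-\bar G(0))T_\pm^n\|\le C/n,\qquad\|T_\pm^n\widetilde{G^\perp}T_\pm^n\|\le C/n^2.$$

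The same bounds hold with $T$ in place of $T_\pm$, for all translates of $G$.

*Proof.* Expand by Wick's theorem into normal-ordered monomials. Move the left factor $T_\pm^n$ past the creation operators, and the right factor past the annihilation operators. This multiplies each coefficient by $e^{-n\omega_k}$.

Each $A_j$ or $B_j$ then contributes a norm of at most $C(L^{-1}\sum_ke^{-2n\omega_k})^{1/2}\le Cn^{-1/2}$. A difference $A_j-A_l$ or $B_j-B_l$ has an extra factor $O(\omega_k)$, and contributes at most $Cn^{-3/2}$. Together with (9), this gives the first bound.

For $G^\perp$, the Wick expectation vanishes to second order at $t=0$. By (9), the constant term is $O(L^{-2})$, and the coefficients of the terms $:\!iA_jB_l\!:$ have sum $O(1/L)$. Also $:\!A_0A_0\!:\;=\;:\!B_0B_0\!:\;=0$. The quadratic part is therefore $O(1/L):\!A_0B_0\!:$ plus terms that contain a difference. Each of these contributes $O(n^{-2})$, as does each monomial of degree at least 4.

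The last assertion holds because $\widetilde G$ preserves parity and $T$ commutes with translations. ∎

### 3.3. Covariances

We use three further known results.

**(F3)** Consider lattice domains with plus boundary conditions and mesh $1/L$, converging to a simply connected domain. Correlations of spins and energies $\eta_e-2^{-1/2}$, multiplied by $L^{1/8}$ per spin and by $L$ per energy, converge locally uniformly at distinct points to conformally covariant limits. Up to positive normalizations, the limits obey the fusion rule
$$\sigma_x\sigma_y=|x-y|^{-1/4}\big(1+\tfrac12|x-y|\,\epsilon_x+o(|x-y|)\big).$$
The truncated energy correlation is positive, being $|z-z'|^{-2}-|z-\bar z'|^{-2}$ in the half-plane (ref. 17, Theorems 1.3 and 1.4 and Section 7).

**(F4)** In the critical Fortuin–Kasteleyn (FK) representation, an annulus of fixed shape contains an open circuit around its hole with probability at least $c$, for any boundary conditions (ref. 18).

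**(F5)** If $M$ is a nonnegative linear combination of spins, then $\langle M^4\rangle\le3\langle M^2\rangle^2$ (ref. 19).

Placing plus boundary conditions around $x$ and around $y$, we get from (F3) and Griffiths' inequality that $\langle s_xs_y\rangle\le C|x-y|^{-1/4}$ on tori of bounded aspect ratio. In particular $\chi_0\le CL^{7/4}$.

**Lemma 5.** Let $G$ be a local function, let $G_z$ be its translates, and put $u=\sum_{z\in\ell\mathbb Z^2}G_z$. For large $L$:

(a) $\operatorname{Var}\sum_{z\in B}G_z\le C|B|\log L$ for every set $B$ of sites.

(b) $D[u]=(L/\ell)^2\kappa(G)D[\eta_0]+O(1)$, and $|D[\eta_0]|\ge c/L$.

(c) $\operatorname{Cov}(S^2,u)=(L/\ell)^2\kappa(G)\operatorname{Cov}(S^2,\eta_0)+o(L^{19/4})$.

(d) $\operatorname{Cov}(S^2,\eta_0)\ge cL^{11/4}$.

*Proof.* (a) Take two translates at maximum-norm distance $r\le L/2$, and apply the transfer matrix in the direction that realizes this distance. Use the first bound of Lemma 4 at both insertions, with $n=\lfloor r/4\rfloor$. At least $L/4$ consecutive factors $T$ remain, and their product has bounded trace. The covariance is therefore $O((1+r)^{-2})$. Summing gives (a).

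(b) Let $\Pi$ be the global flip. Combining the four boundary conditions gives

$$D[G]=-2\operatorname{Tr}(\Pi\,T_-^L\widetilde G)/\operatorname{Tr}T^L.$$

So $D[G^\perp]=O(L^{-2})$ by Lemma 4. The first assertion follows, because $D[\cdot]$ is translation invariant and $D[1]=0$.

Next, $\Pi=\pm\prod_k(1-2c_k^*c_k)$ and $\omega_0=0$. Hence only the term $\pm L^{-1}(1-2c_0^*c_0)$ of $\eta_0$ contributes to the trace. Its contribution has modulus
$$2L^{-1}\rho_-^L\prod_{k\ne0}(1-e^{-L\omega_k})\ge c/L.$$

(c) We must show that $\sum_z\operatorname{Cov}(S^2,G_z^\perp)=o(L^{19/4})$. Divide the torus into $O(L/n)$ bands of at most $n=\lceil L^{3/4}\rceil$ rows. For a given band write $S=S_{\rm near}+S_{\rm far}$. Here $S_{\rm far}$ is the magnetization of a strip of $2h+1\ge L-4n$ rows, separated by at least $n$ rows from the supports of the $G_z$ in the band.

By (F5) and the two-point bound, $\|S_{\rm near}\|_4\le CnL^{7/8}$ and $\|S+S_{\rm far}\|_4\le CL^{15/8}$. By (a) and the Cauchy–Schwarz inequality, the terms $S^2-S_{\rm far}^2$ contribute, over all bands, at most

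$$C\,\frac Ln\cdot nL^{11/4}\,(nL\log L)^{1/2}=o(L^{19/4}).$$

For $S_{\rm far}^2$, split the strip at its middle row, giving that row weight $1/2$ in each half. Let $N_j$ be the kernel $T^h$ of one half, with the $j$th power of its magnetization inserted. The strip with $S_{\rm far}^2$ inserted has kernel
$$N_2N_0^t+2N_1N_1^t+N_0N_2^t.$$

Now $\operatorname{Tr}N_jN_j^t$ equals $\operatorname{Tr}T^{2h}$ times a magnetization moment of order $2j$ on the $L\times2h$ torus. It is therefore at most $CL^{15j/4}$. So the kernel of the strip has trace norm at most $CL^{15/4}$, and Lemma 4 gives
$$|\operatorname{Cov}(S_{\rm far}^2,G_z^\perp)|\le CL^{15/4}n^{-2}.$$
The sum over $z$ is $O(L^{17/4})$.

(d) On any graph, $\operatorname{Cov}(s_xs_y,\eta_e)$ is a fixed positive multiple of the FK covariance of the events "$x$ is connected to $y$" and "$e$ is open". It is therefore nonnegative.

Reveal bonds one at a time from the outside, in search of the outermost open circuit between concentric squares of sides $L/4$ and $L/2$. By the FKG inequality, each revealed bond moves the conditional probabilities of the two events in the same direction. Their covariance is thus at least the mean of their final conditional covariance. By (F4) the circuit exists with probability at least $c$, and inside it we have the model with plus boundary conditions on a domain $\Omega$.

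Sum over $x,y,e$ in the concentric square of side $L/8$. We claim that, uniformly in $\Omega$,
$$\sum_{x,y,e}\operatorname{Cov}^+_\Omega(s_xs_y,\eta_e)\ge cL^{6-5/4}.$$

If not, take a violating sequence along which $\Omega/L$ converges in the Carathéodory sense. By (F3), $L^{5/4}\operatorname{Cov}_\Omega^+$ converges. As $y\to x$, the limit behaves like a positive multiple of $|x-y|^{3/4}$ times the truncated energy correlation, so it is positive on an open set. Since all terms are nonnegative, this is a contradiction.

Hence $\sum_e\operatorname{Cov}(S^2,\eta_e)\ge cL^{19/4}$. By symmetry the $2L^2$ terms of this sum are equal. ∎

### 3.4. The Lower Bound

We say that a local rule *sees the energy* if some function $U_0$ of finitely many outcomes has $\kappa(\langle U_0\mid s\rangle)\ne0$.

Let $Q$ be $\chi$ or $D$. A *cycle* consists of the following operations.

1. At most $\nu L^2$ single-spin heat-bath updates on the finest level, in a fixed order, before or after the next two operations.
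2. One application of the rule to the current configuration $s$, giving $R$.
3. An arbitrary computation from $(s,R)$ and fresh random numbers, giving an estimate $Y$ and a new configuration $s'$.

Of operation 3 we require only that, in equilibrium, $(s',R)$ has the same law as $(s,R)$ and $\langle Y\mid R\rangle=Q_1$. Any further coarsening and any cycle index are allowed, and so is the exact evaluation of $Q_1$.

**Volume Factor Theorem.** Suppose that the rule sees the energy. Start in equilibrium, and let $\bar Y$ be the mean of the estimates from $m$ cycles. Then, for all large $L$ and all $m\ge1$,

$$\operatorname{Var}\bar Y\ge\frac{c\,\chi_0^2}{m+\log L}\quad(Q=\chi),\qquad\operatorname{Var}\bar Y\ge\frac c{m+\log L}\quad(Q=D),\tag{10}$$

where $c>0$ depends only on the rule and on $\nu$. In particular, $\sigma_1^2\ge c\chi_0^2/\log L$ and $\operatorname{Var}D_1\ge c/\log L$.

*Proof.* Let $U$ be the sum of the translates of $U_0$ by $\ell\mathbb Z^2$, and put $u=\langle U\mid s\rangle$. By (8) and Lemma 5,

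$$|\operatorname{Cov}(\chi_1,U)|\ge c\chi_0L,\qquad|\operatorname{Cov}(D_1,U)|\ge cL,\qquad\operatorname{Var}u\le CL^2\log L.\tag{11}$$

Number the transitions $s^j\to s^{j+1}$ of the run. Each is either a heat-bath update or an excursion made of operations 2 and 3. For an excursion with outcome $R^j$, put
$$\xi_j=U(R^j)-u(s^j).$$
For an update at site $x$, put
$$\xi_j=u(s^{j+1})-\langle u\mid s^j_y,\ y\ne x\rangle.$$

Each $\xi_j$ has mean zero given the past. Its variance is $O(1)$ for an update. For an excursion it is $O(L^2)$, because the outcomes are independent given $s^j$. In both cases

$$\langle u(s^j)+\xi_j\mid s^{j+1}\rangle=u(s^{j+1}).\tag{12}$$

For an update, (12) is the reversibility of the heat bath. For an excursion, it holds because $(s^{j+1},R^j)$ has the law of $(s^j,R^j)$.

Put $\Xi_j=u(s^1)+\sum_{i<j}\xi_i$, and let $\Xi$ be its final value. By (12), the Markov property, and induction, $\langle\Xi_j\mid s^j\rangle=u(s^j)$.

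Let $Y$ be the estimate produced in excursion $j$, and write

$$\Xi=\big(\Xi_j-u(s^j)\big)+U(R^j)+\sum_{i>j}\xi_i.$$

Given $s^j$, the first term has mean zero and is independent of $Y$. The last term is also uncorrelated with $Y$. Hence $\operatorname{Cov}(Y,\Xi)=\operatorname{Cov}(Q_1,U)$, and the same holds for $\bar Y$.

On the other hand, $\operatorname{Var}\Xi\le CL^2(m+\log L)$. The Cauchy–Schwarz inequality and (11) now give (10). For the last assertion, take $m=1$ and $Y=Q_1$. ∎

Each cycle costs at least $cL^2$ operations. So a relative root-mean-square error $\varepsilon\le c(\log L)^{-1/2}$ in $\chi_0$ costs at least $cL^2\varepsilon^{-2}$. For comparison, (F5) shows that $m$ independent fine configurations give a relative variance of at most $2/m$. In a long run, unlimited coarse-level work is therefore worth only a bounded number of independent configurations per cycle.

### 3.5. Application to the Three Schemes

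**SW.** Suppose that a fixed nonempty periodic set of bonds is terminated, and take the rows parallel to one of them. That bond freezes with probability $G=(1-e^{-2\beta})(1+\eta_0)/2$. So $\kappa(G)=1-2^{-1/2}\approx0.293$, and the theorem applies.

**3SC.** This rule acts on collinear triples, spaced four sites apart in each line, and has a parameter $0<p_*<1$. For the triple with bonds $\eta_0,\eta_1$, Table I of ref. 1 prescribes the following probabilities.

| $(\eta_0,\eta_1)$ | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|
| $(+,+)$ | $(1-e^{-4\beta})/2$ | $(1-e^{-4\beta})/2$ | $e^{-4\beta}$ |
| $(-,-)$ | 0 | 0 | 1 |
| $(+,-)$ | $1-p_*$ | 0 | $p_*$ |
| $(-,+)$ | 0 | $1-p_*$ | $p_*$ |

Give the three outcomes the values $1,-1,0$, and let $U_0$ be the product of the values of two successive triples in a row. Then

$$\langle U_0\mid s\rangle=\tfrac14(1-p_*)^2(\eta_0-\eta_1)(\eta_4-\eta_5).$$

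Wick's theorem gives $\kappa(\eta_0\eta_n)=f_0-f_n$, where $f_n=g_n+g_{-n}$. Substituting $\cos k=1-2\cos\psi$ in (9), we find

$$f_n=\frac{2\sqrt2}\pi\int_0^{\pi/2}\cos nk\,d\psi.$$

Therefore, with $z=\cos\psi$,

$$\begin{aligned}\kappa\big((\eta_0-\eta_1)(\eta_4-\eta_5)\big)&=f_3-2f_4+f_5\\&=-\frac{8\sqrt2}\pi\int_0^{\pi/2}z\,(128z^4-256z^3+160z^2-32z+1)\,d\psi\\&=-\frac{8\sqrt2}\pi\Big(\frac{2639}{15}-56\pi\Big).\end{aligned}$$

This is nonzero because $\pi$ is irrational. So *the theorem applies to 3SC for every $p_*$*.

The same formulas suggest why 3SC performed well in the tests of ref. 1. Since $f_0-f_1=4\sqrt2/\pi$, the table gives

$$\kappa(P_3)=\frac{2\sqrt2}\pi(p_0-p_*),\qquad p_0=(2-\sqrt2)\Big(1-\frac\pi4\Big)\approx0.126.$$

The tested value $p_*=0.15$ is close to $p_0$. It gives $\kappa(P_3)\approx-0.022$, against $0.293$ for SW.

**The rule (7).** This is a local rule with $D_1\equiv0$ for every $L$. By (8) and Lemma 5(b), $\kappa(\langle U_0\mid s\rangle)=0$ for every function $U_0$ of finitely many outcomes. So this rule does not see the energy, and that hypothesis cannot be dropped from the theorem.

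## 4. EXTENSIONS

### 4.1. Domain Replication

Replicating a network does not change its periodic extension, and a mode is replicated along with it. We may therefore alternate indefinitely between coarsening to $K$ bonds and $2\times2$ replication.

After $j$ rounds we have a Hamiltonian with at most $4K$ bonds on a domain $2^j$ times wider. By the Criticality Theorem it is exactly critical, whatever random choices were made. Each further coarsening costs a number of operations polynomial in $K$ and independent of $j$.

Replication does not give an exact sample of the larger torus. It does, however, stay within the critical doubly periodic models, whose spin correlations have a conformally invariant scaling limit (ref. 20).

### 4.2. Limitations

For the new scheme, $D_1$ has zero variance on every level, and the first level does not see the energy. We have not proved an upper bound on $\sigma_1$, nor on the autocorrelation time of a cycle. Whether this scheme removes the volume factor for the susceptibility therefore remains open.

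The construction also needs a planar model that is known to be critical. It is not a method for locating an unknown critical temperature.

The lower bound assumes that the first coarsening begins with a fixed periodic rule. It covers the block-size criterion of Section 3.1 of ref. 1 only when the scan starts by terminating a fixed periodic set of bonds.

## 5. SUMMARY

The SW and 3SC coarsenings leave a trace of the energy in the coarse Hamiltonian. For the cycles of Section 3.4, this forces a cost of at least order $L^2\varepsilon^{-2}$ for the critical susceptibility at small $\varepsilon$. No choice of cycle index or of the parameter $p_*$ changes that order.

A shift of the effective temperature is nevertheless not an unavoidable cost of coarsening discrete spins. A three-spin Boltzmann factor can be split along a line that preserves one Kac–Ward null vector, and the two ends of that line are simpler ferromagnets. Repeating this coarsens any critical planar ferromagnet on a torus down to two bonds, in detailed balance, without leaving the critical point.
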